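\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Oracle Inequality for\\ Sparse Density Estimation with Measurement Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Zhang, Wei and Zhang obtained an oracle inequality for a weighted Elastic-net density estimator under a cumulative local coherence condition. We prove it by comparing the first-order conditions, one coordinate at a time, with an explicit signed sum of dictionary functions, and then completing one square. No lower bound on the Gram form is used, so there is no cone, compatibility constant or quadratic inequality to solve. The argument gives more than the original theorem: the leading constant is one, the remainder is smaller, and the square root of the sparsity disappears from the coherence condition. The original proof uses two conventions that its statement leaves out. We state them, and show by examples that neither can be dropped.
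\end{abstract}

\section{Introduction}

A mixture model describes an unknown density as a combination of known components. When there are many candidate components and few of them matter, the coefficients can be estimated by penalizing an empirical $L_2$ distance. The $\ell_1$ penalty leads to the SPADES estimator of \citet{BTW07} and \citet{BTWB10}, and a Dantzig-type estimator is studied by \citet{BLR11}. For data observed with error, \citet{YZWZ19} add a ridge term, as in the Elastic-net of \citet{ZH05}, and call the result the corrected sparse density estimator (CSDE). Their key result, Theorem 1 of that paper, is an oracle inequality under cumulative local coherence.

Their proof follows \citet{BTWB10}. Its central step bounds the coefficient error on the support by the $L_2$ error. To do so it splits the Gram form into blocks, estimates the cross terms, solves a quadratic inequality and applies the Cauchy--Schwarz inequality. The convexity argument of \citet{KLT11}, developed further by \citet{vdG14}, shortens the surrounding steps and gives leading constant one. It still needs the central step, now in the form of a restricted eigenvalue or compatibility bound, which has to be derived from coherence separately \citep[Sections 3 and 4]{vdGB09}.

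We remove that step. Let $h_j$ be the dictionary functions, $\omega_j$ the penalty weights, $\hat\beta$ the estimator and $\beta$ the vector it is compared with. The proof rests on the single function
\begin{equation}\label{eq:u}
u=2\sum_{i:\,\beta_i\ne0}\omega_i\,\sign(\hat\beta_i-\beta_i)\,\frac{h_i}{\|h_i\|^2}.
\end{equation}
In $\ip{h_j}{u}$, the term $i=j$ cancels the only unfavourable term of the $j$th first-order condition, and coherence says directly that the other terms are small. The remainder in the oracle inequality is then $\|u\|^2$.

The ingredients have a history. Starting from first-order conditions is the idea of \citet{KLT11}. The function $u$ is a kind of dual certificate \citep{Fuchs04}, and inexact certificates appear in \citet{Gross11} and \citet{CP11}. Our off-diagonal estimate is the one that derives the null space property from the cumulative coherence of \citet{Tropp04}; see \citet[Chapter 5]{FR13}. Closest in method are \citet{ZZ12}, who obtain oracle inequalities from certificates. The square we complete is the quadratic case of their Bregman identities. Their certificates follow the signs of $\beta$, and the full coefficient error then requires further estimates. What we add is the choice \eqref{eq:u}, which follows the signs of the \emph{error}. It leaves an $\ell_1$ margin in every coordinate, including those in the support, and this margin pays for the inexactness of $u$.

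Section~\ref{s:model} recalls the model and the estimator, and Section~\ref{s:main} states the results. Section~\ref{s:ex} gives examples that delimit the hypotheses, and Section~\ref{s:sum} compares the proofs. The proofs are in the Appendix. Hoeffding's inequality is the only result they quote.

\section{Density Estimation}\label{s:model}

\subsection{The model and its assumptions}

We observe i.i.d.\ variables $X_i=Z_i+\varepsilon_i$, $1\le i\le n$, where $Z_i$ has the unknown density $h$. The density $h$ and the nonzero functions $h_1,\dots,h_W$ lie in $L_2(\mathbb R^d)$, or in $\ell_2(\mathbb Z^d)$ for discrete data, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Write $h_\beta=\sum_j\beta_jh_j$. We use two assumptions.
\begin{itemize}
\item (C.1): $Eh_j(X_1)=\ip{h_j}{h}$ for every $j$.
\item (C.2): there are constants $L_j>0$ with $|h_j(X_1)|\le L_j$ almost surely.
\end{itemize}
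Both belong to the setting (H.1)--(H.5) of \citet{YZWZ19}. Assumption (C.2) is their (H.4). Under their (H.1)--(H.3), $h=h_{\beta^*}$ and $X_1$ has density $\sum_k\beta_k^*(h_k+e_k)$, where every $e_k$ is orthogonal to every $h_j$. This gives (C.1). They write (H.3) with an approximation sign, but use (C.1) as an exact identity in their Section 3.1 and in the proof of their Lemma 3. Remark (a) below allows an approximate version.

\subsection{The estimator}

Given weights $\omega_j>0$ and a ridge parameter $c\ge0$, let $\hat\beta$ be any minimizer over $\mathbb R^W$ of
\begin{equation}\label{eq:crit}
-\frac2n\sum_{i=1}^nh_\beta(X_i)+\|h_\beta\|^2+2\sum_{j=1}^W\omega_j|\beta_j|+c\sum_{j=1}^W\beta_j^2 .
\end{equation}
This is the CSDE when $c>0$ and SPADES when $c=0$.

\section{Sparse Mixture Density Estimation}\label{s:main}

\subsection{Weights and coherence}

Fix $0<\delta<1$ and $B>0$. Following \citet{YZWZ19}, set
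\[
v=\sqrt{\frac1n\log\frac{2W}\delta},\qquad \tilde\omega_j=2\sqrt2\,L_jv,\qquad \omega_j=\tilde\omega_j+cB .
\]
Our $v$ is their $v(\delta/2)$. For $\beta\ne0$ let $I(\beta)=\{j:\beta_j\neq0\}$ and $W(\beta)=|I(\beta)|$, and put
\[
H(\beta)=\max_{j\in I(\beta)}\frac{\omega_j}{v\|h_j\|},\qquad
F=\max_{1\le j\le W}\frac{v\|h_j\|}{\tilde\omega_j},\qquad
\rho_W(i,j)=\frac{\ip{h_i}{h_j}}{\|h_i\|\|h_j\|}.
\]
The cumulative local coherence $\rho_*$ adds the correlations of all pairs that meet the support. We need only the largest total attached to one index, which we call $\mu$:
\begin{equation}\label{eq:coh}
\rho_*(\beta)=\sum_{\substack{i<j\\ \{i,j\}\cap I(\beta)\ne\emptyset}}|\rho_W(i,j)|,
\qquad
\mu(\beta)=\max_{1\le j\le W}\ \sum_{i\in I(\beta)\setminus\{j\}}|\rho_W(i,j)| .
\end{equation}
Each sum in the definition of $\mu(\beta)$ is part of the sum $\rho_*(\beta)$, so $\mu(\beta)\le\rho_*(\beta)$.

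\subsection{Non-asymptotic oracle inequalities}

\begin{theorem}\label{t1}
Assume (C.1) and (C.2). With probability at least $1-\delta$, the following hold simultaneously for all $0<\gamma\le1$ and all $\beta\ne0$ with $\max_j|\beta_j|\le B$.

\smallskip\noindent
(i) If $4FH(\beta)\mu(\beta)\le\gamma$, then
\begin{multline}\label{eq:sharp}
\|h_{\hat\beta}-h\|^2+(1-\gamma)\sum_{j=1}^W\tilde\omega_j|\hat\beta_j-\beta_j|+2c\sum_{j=1}^W(\hat\beta_j-\beta_j)^2\\
\le\|h_\beta-h\|^2+5H^2(\beta)v^2W(\beta).
\end{multline}
(ii) In particular, if $12FH(\beta)\rho_*(\beta)\sqrt{W(\beta)}\le\gamma$, then for every $\alpha>1$,
\begin{multline}\label{eq:orig}
\|h_{\hat\beta}-h\|^2+\frac{\alpha(1-\gamma)}{\alpha-1}\sum_{j=1}^W\tilde\omega_j|\hat\beta_j-\beta_j|+\frac{\alpha c}{\alpha-1}\sum_{j=1}^W(\hat\beta_j-\beta_j)^2\\
\le\frac{\alpha+1}{\alpha-1}\|h_\beta-h\|^2+\frac{18\alpha^2}{\alpha-1}H^2(\beta)v^2W(\beta).
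\end{multline}
\end{theorem}

Theorem 1 of \citet{YZWZ19} is part (ii) with
\begin{equation}\label{eq:choice}
c=\frac{\min_j\tilde\omega_j}{B},\qquad
\alpha=1+\sqrt{1+\frac{\|h_\beta-h\|^2}{9H^2(\beta)v^2W(\beta)}} .
\end{equation}
We have made explicit two conventions on which their proof relies. First, they write $\rho_*(\beta)$ as $\sum_{i\in I(\beta)}\sum_{j>i}|\rho_W(i,j)|$, as do \citet{BTWB10}. This equals \eqref{eq:coh} when the support is listed first, an ordering they use when collecting cross terms. Second, their (H.5) bounds only $\beta^*$ by $B$, but the proof of their Lemma 3 applies the bound to $\beta$. Section~\ref{s:nec} shows that the theorem is false if either convention is dropped.

A different choice of $u$ gives the companion result for the Gram matrix $\psi_W=(\ip{h_i}{h_j})_{i,j}$.

\begin{theorem}\label{t2}
Assume (C.1) and (C.2), and let all eigenvalues of $\psi_W$ be at least $\lambda_W>0$. With probability at least $1-\delta$, every $\beta\neq0$ with $\max_j|\beta_j|\le B$ satisfies
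\[
\|h_{\hat\beta}-h\|^2+\sum_{j=1}^W\tilde\omega_j|\hat\beta_j-\beta_j|+2c\sum_{j=1}^W(\hat\beta_j-\beta_j)^2
\le\|h_\beta-h\|^2+\frac4{\lambda_W}\sum_{j\in I(\beta)}\omega_j^2 .
\]
\end{theorem}

For $c$ as in \eqref{eq:choice} we have $\omega_j\le4\sqrt2L_jv$. The last term is then at most $128v^2G(\beta)/\lambda_W$, where $G(\beta)=\sum_{j\in I(\beta)}L_j^2$. Multiplying by $\alpha/(\alpha-1)$ gives Theorem 2 of \citet{YZWZ19}, with the same convention on $\beta$.

\medskip\noindent\textbf{Remark.} Both theorems extend in three ways.
\begin{itemize}
\item[(a)] If the $h_j$ are nonnegative, (C.1) may be weakened to $|Eh_j(X_1)-\ip{h_j}h|\le\tilde\omega_j/4$.
\item[(b)] If \eqref{eq:crit} is minimized over nonnegative vectors, the conclusions hold for nonnegative $\beta$.
\item[(c)] Without the bound on $\beta$, Theorems \ref{t1}(i) and \ref{t2} hold with $c$ in place of $2c$ on the left and with $c\sum_j(|\beta_j|-B)_+^2$ added on the right.
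\end{itemize}

\begin{corollary}\label{c1}
Assume (C.1) and (C.2). Let $h=h_{\beta^*}$ with $\max_j|\beta_j^*|\le B$, let $\|h_j\|=1$ for all $j$, and take $c$ as in \eqref{eq:choice}. Put $L=\max_jL_j$ and $L_{\min}=\min_jL_j$. With probability at least $1-\delta$,
\[
\sum_{j=1}^W|\hat\beta_j-\beta_j^*|\le
\begin{cases}
\dfrac{10\sqrt2\,vW(\beta^*)(L+L_{\min})^2}{(1-\gamma)L_{\min}}&\text{if }4FH(\beta^*)\mu(\beta^*)\le\gamma,\ 0<\gamma<1,\\[3mm]
\dfrac{32\sqrt2\,vG(\beta^*)}{\lambda_WL_{\min}}&\text{under the condition of Theorem \ref{t2}.}
\end{cases}
\]
\end{corollary}

With $\delta/W$ in place of $\delta$, these bounds imply Corollaries 1 and 2 of \citet{YZWZ19}, whose constants are $72\sqrt2$ and $288\sqrt2$.

\section{Examples}\label{s:ex}

The examples are not used in the proofs. In all of them $\varepsilon_i=0$, $L_j=\|h_j\|_\infty$, $B=1$, and $c$ and $\alpha$ are given by \eqref{eq:choice}.

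\subsection{A Gaussian dictionary}

Let $h_j$ be the $N(4j,1)$ density. Then $\rho_W(i,j)=e^{-4(i-j)^2}$ and $FH(\beta)=2$. Since $\mu(\beta)\le2\sum_{k\ge1}e^{-4k^2}<0.04$, Theorem \ref{t1}(i) applies with $\gamma=1/3$ to supports of every size. In contrast, $\rho_*(\beta)\ge(W(\beta)-1)e^{-4}$, so the condition in (ii) fails whenever $W(\beta)\ge3$.

\subsection{The two conventions are needed}\label{s:nec}

\emph{The ordering.} Let $W=2$, $h=h_1=h_2=\one_{[0,1]}$ and $\beta=\beta^*=(0,1)$. The sum $\sum_{i\in I(\beta)}\sum_{j>i}$ is empty, so the coherence condition would hold if this sum were used without reordering. Symmetry and strict convexity give $\hat\beta_1=\hat\beta_2$, and hence $\sum_j(\hat\beta_j-\beta_j)^2\ge1/2$. Here $\alpha=2$, $c=2\sqrt2v$ and $H(\beta)=4\sqrt2$. Thus \eqref{eq:orig} would give $2\sqrt2v\le2304v^2$, which is false for large $n$.

\emph{The bound on $\beta$.} Fix $n$ and $\delta$, let $W=1$, and take
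\[
h=h_1=(1-m^{-1})\one_{[0,1]}+m\one_{(1,1+m^{-2}]}
\]
with $m>1$ so large that $c=2\sqrt2mv>2\ge\|h_1\|^2$. Then $\rho_*=0$, and $\hat\beta$ is bounded uniformly over samples. As $\beta\to\infty$, the value of $\alpha$ grows linearly in $\beta$. The left side of \eqref{eq:orig} is therefore $c\beta^2+O(\beta)$, and the right side is $\|h_1\|^2\beta^2+O(\beta)$. For large $\beta$ the inequality fails on every sample.

\subsection{Support recovery}

We do not reprove the separate support recovery result of \citet[Theorem 3]{YZWZ19}, which does not hold as printed. Replace $\delta$ by $\delta/W$ in $v$, as they prescribe. Take $W=2$, $h_1=\one_{[0,1)}$, $h_2=\one_{[1,2)}$ and $\beta^*=(4\sqrt2v,\,1-4\sqrt2v)$. Their Conditions (A) and (B) hold for large $n$, and $\beta_1^*=\omega_1$. So $\hat\beta_1=0$ exactly when the number of observations in $[0,1)$ is at most its mean. By the central limit theorem this has probability tending to $1/2$, whereas the stated failure probability is at most $3\delta$.

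\section{Summary and Discussions}\label{s:sum}

The table lists what each proof of Theorem \ref{t1}(ii) needs after Hoeffding's inequality. The middle column is the shortest route we know how to assemble from earlier work. It inserts the coherence estimate of \citet{BTWB10} into the argument of \citet{KLT11}.

\begin{center}\small
\begin{tabular}{lccc}
\hline
Step & Yang et al. & Combined route & This paper\\
\hline
Optimality of $\hat\beta$ & yes & yes & yes\\
Bound on off-diagonal correlations & yes & yes & yes\\
Lower bound on the Gram form by blocks & yes & yes & no\\
Solving a quadratic inequality & yes & yes & no\\
Passing from $\ell_2$ to $\ell_1$ on the support & yes & yes & no\\
$L_2$ triangle inequality, free parameter $\alpha$ & yes & no & no\\
Completing a square & twice & once & once\\
\hline
\end{tabular}
\end{center}

The passage from $\ell_2$ to $\ell_1$ is where $\sqrt{W(\beta)}$ entered the original condition, so the shorter proof also explains the weaker hypothesis. That a bound on $\mu$ suffices is to be expected from regression. There it bounds the irrepresentable constant \citep{Tropp04}, which in turn yields compatibility \citep{vdGB09}. Our proof needs neither implication.

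The same proof covers SPADES. Take $c=0$, so that $B$ plays no role, and $L_j=\sqrt2\|h_j\|_\infty$. The number $\mu(\beta)$ is at most $\rho_*(\beta)$, and also at most $W(\beta)$ times the maximal local coherence. Hence Theorem \ref{t1}(i), with $\gamma=1/4$, implies both Theorem 1 and Theorem 2 of \citet{BTWB10}, the latter with $\rho_*$ read as in \eqref{eq:coh}.

\appendix
\section{Technical Details}

The inequality of \citet{H63} states that the mean of $n$ i.i.d.\ variables with values in an interval of length $R$ differs from its expectation by more than $t$ with probability at most $2\exp(-2nt^2/R^2)$. Put
\[
M_j=\frac1n\sum_{i=1}^nh_j(X_i)-\ip{h_j}h,\qquad
\mathcal E=\{|M_j|\le\tilde\omega_j/2\text{ for all }j\}.
\]
By (C.1), (C.2) and the choice $R=2L_j$, we have $P(\mathcal E^c)\le2We^{-nv^2}=\delta$. We work on $\mathcal E$ from now on.

\subsection*{Proof of Theorem \ref{t1}}

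Write $I,H,\mu$ for $I(\beta),H(\beta),\mu(\beta)$, and set
\[
q=\hat\beta-\beta,\qquad r=h_{\hat\beta}-h,\qquad b=h_\beta-h .
\]

\emph{Step 1: optimality in one coordinate.} The smooth part of \eqref{eq:crit} has $j$th partial derivative $2(\ip{h_j}r-M_j+c\hat\beta_j)$ at $\hat\beta$. Replacing $\hat\beta_j$ by $(1-t)\hat\beta_j+t\beta_j$ cannot lower \eqref{eq:crit}. Using the convexity of $|\cdot|$, dividing by $2t$ and letting $t\downarrow0$, we get
\[
q_j\ip{h_j}r+cq_j^2\le(M_j-c\beta_j)q_j+\omega_j(|\beta_j|-|\hat\beta_j|).
\]
Here $|M_j-c\beta_j|\le\tilde\omega_j/2+cB=\omega_j-\tilde\omega_j/2$. Also, $|\beta_j|-|\hat\beta_j|$ is at most $|q_j|$ for $j\in I$ and equals $-|q_j|$ for $j\notin I$. Hence
\begin{equation}\label{eq:A1}
q_j\ip{h_j}r+cq_j^2\le2\omega_j|q_j|\one_{\{j\in I\}}-\tfrac12\tilde\omega_j|q_j| .
\end{equation}

\emph{Step 2: the same coordinate of $u$.} Let $u=2\sum_{i\in I}\omega_i\sign(q_i)h_i/\|h_i\|^2$. In $q_j\ip{h_j}u$, the term $i=j$ contributes $2\omega_j|q_j|\one_{\{j\in I\}}$. Since $\omega_i/\|h_i\|\le vH$ for $i\in I$, the other terms have total absolute value at most
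\[
2vH\mu\|h_j\||q_j|\le2FH\mu\,\tilde\omega_j|q_j|\le\tfrac\gamma2\tilde\omega_j|q_j| .
\]
Hence
\begin{equation}\label{eq:A2}
q_j\ip{h_j}u\ge2\omega_j|q_j|\one_{\{j\in I\}}-\tfrac\gamma2\tilde\omega_j|q_j| .
\end{equation}

\emph{Step 3: one square.} Subtract \eqref{eq:A2} from \eqref{eq:A1}, double, and sum over $j$. Since $\sum_jq_jh_j=r-b$ and
\[
2\ip{r-b}{r-u}=\|r\|^2-\|b\|^2-\|u\|^2+\|r-b-u\|^2,
\]
dropping the last square leaves
\begin{equation}\label{eq:A3}
\|r\|^2+(1-\gamma)\sum_j\tilde\omega_j|q_j|+2c\sum_jq_j^2\le\|b\|^2+\|u\|^2 .
\end{equation}
For any $j\in I$ we have $FH\ge\omega_j/\tilde\omega_j\ge1$, so $\mu\le1/4$. Therefore
\[
\|u\|^2\le4H^2v^2\sum_{i,j\in I}|\rho_W(i,j)|\le4(1+\mu)H^2v^2W(\beta)\le5H^2v^2W(\beta),
\]
which proves (i).

The condition in (ii) implies the one in (i), because $\mu\le\rho_*(\beta)$ and $W(\beta)\ge1$. Multiply \eqref{eq:sharp} by $\alpha/(\alpha-1)>1$ and use $\alpha\le\alpha+1$ and $5\alpha\le18\alpha^2$. This gives \eqref{eq:orig}.\qed

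\subsection*{Proof of Theorem \ref{t2}}

Put $w_j=2\omega_j\sign(q_j)\one_{\{j\in I\}}$, and now take $u=h_a$ with $a=\psi_W^{-1}w$. Then $\ip{h_j}u=w_j$, so \eqref{eq:A2} holds with $\gamma=0$. Step 1 did not use coherence, so \eqref{eq:A3} also holds with $\gamma=0$. Finally, $\|u\|^2=w^T\psi_W^{-1}w\le4\lambda_W^{-1}\sum_{j\in I}\omega_j^2$.\qed

\subsection*{Proof of the Remark}

For (a), Hoeffding's inequality with $R=L_j$ gives $P(|M_j-EM_j|>\tilde\omega_j/4)\le\delta/W$, so again $P(\mathcal E^c)\le\delta$. For (b), the move in Step 1 preserves nonnegativity. For (c), let $d_j=(|\beta_j|-B)_+$. The right side of \eqref{eq:A1} gains the term $cd_j|q_j|\le\frac c2(q_j^2+d_j^2)$, and the rest is unchanged.\qed

\subsection*{Proof of Corollary \ref{c1}}

Take $\beta=\beta^*$ in Theorems \ref{t1}(i) and \ref{t2}. On the left keep only the $\ell_1$ term, and use $\tilde\omega_j\ge2\sqrt2vL_{\min}$. On the right use $H(\beta^*)\le2\sqrt2(L+L_{\min})$ in the first case and $\omega_j\le4\sqrt2vL_j$ in the second.\qed

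\end{document}
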